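\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Limit of Efficiently Verifiable Convergence Conditions\\ for $Q$-Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
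We determine how much of the convergence theorem of Melo, Meyn and Ribeiro for linear $Q$-learning can be retained by a condition that is checkable in polynomial time. Their hypothesis reads $\gamma\Lambda<1/\sqrt2$, where $\Lambda$ compares greedy features with sampled ones, and $\gamma\Lambda<1$ is known to suffice. For $m$ actions, let $\kappa_m^2=\frac1m\E\max_{a\le m}Z_a^2$, with $Z_a$ independent standard Gaussians. We show that a semidefinite program certifies convergence whenever $\gamma\Lambda<\kappa_m$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test achieves a larger constant, since it would have to separate convergent problems from divergent ones across an NP-hard gap. In particular, if $\mathrm{P}\neq\mathrm{NP}$, an efficient convergence test covering the original hypothesis exists exactly when there are at most six actions.
\end{abstract}

\section{Introduction}

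$Q$-learning can diverge when combined with linear function approximation \citep{baird}, so one would like to know in advance whether given features and a given learning policy are safe. The standard sufficient condition is the matrix inequality of \citet{mmr}, relaxed by \citet{chen}. It ranges over all greedy policies, and \citet{mehta} describe it as very difficult to verify. A natural way to improve the theorem would be to find another sufficient condition that covers the same problems and can be checked efficiently. In this paper, we show exactly how far such an improvement can go. We give a semidefinite test that loses an explicit Gaussian factor in the discount, and we prove that beating this factor is NP-hard for every number of actions $m\geq2$. In our hard problems either the inequality holds or the algorithm itself diverges. The lower bound therefore applies to all convergence criteria, whatever argument they are based on.

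Section~\ref{sec:mdp} describes the setting and defines convergence tests. Section~\ref{sec:main} contains the test and the matching lower bound. Section~\ref{sec:disc} examines the assumptions and the relation to earlier work. Supporting lemmas are proved in the appendix.

\section{Markov Decision Problems}\label{sec:mdp}

We consider a Markov decision problem (MDP) $(\X,\A,\mathsf{P},r,\gamma)$ with finitely many states, $m=|\A|\geq2$ actions, transition probabilities $\mathsf{P}_a(x,y)$, rewards $r(x,a,y)$ and discount $0\le\gamma<1$. Data are generated by a stationary learning policy $\pi$ with $\pi(x,a)>0$. We assume that the induced chain is irreducible and aperiodic, write $\mu$ for its invariant distribution, and write $\E_\pi$ for the expectation over a stationary transition $(x,a,y)$.

The optimal function $Q^*$ is approximated by $Q_\theta(x,a)=\phi^\top(x,a)\theta$, with $\theta\in\R^M$. We assume that $\Sigma_\pi=\E_\pi[\phi(x,a)\phi^\top(x,a)]$ is positive definite. An \emph{instance} consists of an MDP, a learning policy and features, all given as explicit tables of rational numbers. Vector norms without a subscript are Euclidean.

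\subsection{The $Q$-Learning Algorithm}

Along a trajectory of the learning policy, the algorithm computes
\begin{equation}\label{eq:ql}
\theta_{t+1}=\theta_t+\alpha_t\phi(x_t,a_t)\Big(r(x_t,a_t,x_{t+1})+\gamma\max_{b}Q_{\theta_t}(x_{t+1},b)-Q_{\theta_t}(x_t,a_t)\Big).
\end{equation}
Step-sizes are always deterministic and nonnegative, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The associated ODE is $\dot\theta=h(\theta)$, where
\[
h(\theta)=\E_\pi\Big[\phi(x,a)\big(r(x,a,y)+\gamma\max_bQ_\theta(y,b)-Q_\theta(x,a)\big)\Big].
\]
We say that $Q$-learning \emph{converges} on an instance if $\theta_t$ converges with probability 1 (w.p.1) for every initial state, initial parameter and step-size sequence. We say that it \emph{diverges} if, for every such choice, $\norm{\theta_t}\to\infty$ with positive probability.

Theorem~1 of \citet{mmr}, in its corrected form, gives convergence if there is $\eta>0$ such that, for all $\theta$,
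\begin{equation}\label{eq:mmr}
\Sigma_\pi\succeq2(1+\eta)\gamma^2\sum_x\mu(x)\phi(x,a_x^\theta)\phi^\top(x,a_x^\theta),
\end{equation}
where $a_x^\theta$ is any maximizer of $Q_\theta(x,\cdot)$. We read this as a requirement on every choice of maximizers, and return to this point in Section~\ref{sec:disc}. Define $\Lambda\geq1$ by
\[
\Lambda^2=\max_{\theta\neq0}\frac{\sum_x\mu(x)\max_aQ_\theta(x,a)^2}{\theta^\top\Sigma_\pi\theta}.
\]
Since all actions are maximizers at $\theta=0$, condition \eqref{eq:mmr} is equivalent to $\gamma\Lambda<1/\sqrt2$. The condition of \citet{chen} is $\gamma\Lambda<1$, and it also implies convergence (Lemma~\ref{lem:conv}). For the uniform learning policy we always have $\Lambda\le\sqrt m$.

\subsection{Convergence Tests}

Fix the number of actions. A \emph{convergence test} is an algorithm that accepts an instance only if $Q$-learning converges on it. A test has \emph{reach} $c$ if it accepts every instance with $\gamma\Lambda\le c$. By enumerating all deterministic policies, one obtains any reach below 1 in exponential time. The reach available in polynomial time turns out to be governed by
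\[
\kappa_m=\Big(\frac1m\,\E\max_{1\le a\le m}Z_a^2\Big)^{1/2}<1,
\]
where $Z=(Z_a)$ denotes, throughout, a standard Gaussian vector in $\R^m$. We have $\kappa_2\approx0.905$, and $\kappa_m^2\sim(2\ln m)/m$ as $m\to\infty$.

\section{Verifying Convergence with Linear Function Approximation}\label{sec:main}

We first construct polynomial-time tests with any reach below $\kappa_m$. We then rule out any reach above $\kappa_m$.

\subsection{A Semidefinite Test}

Let $\Phi_x$ be the $m\times M$ matrix with rows $\phi^\top(x,a)$. Call a symmetric $m\times m$ matrix $W$ \emph{admissible} if $W\succeq e_ae_a^\top$ for every coordinate vector $e_a$. Equivalently, $y^\top Wy\geq\max_ay_a^2$ for all $y\in\R^m$. Bounding the maximum at each state by such a quadratic form leads to the semidefinite program
\[
\hat\Lambda^2=\inf\Big\{t:\ \sum_x\mu(x)\Phi_x^\top W_x\Phi_x\preceq t\,\Sigma_\pi\ \text{ for some admissible }W_x,\ x\in\X\Big\}.
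\]
Our analysis of this relaxation follows the Gaussian argument in the matrix cube theorem of \citet{bn}.

\begin{theorem}\label{thm:sdp}
Every instance with $m$ actions satisfies $\kappa_m\hat\Lambda\le\Lambda\le\hat\Lambda$. For each $c<\kappa_m$, there is a polynomial-time convergence test with reach $c$.
\end{theorem}

\begin{proof}
The inequality $\Lambda\le\hat\Lambda$ follows from admissibility. For the other one, let $\omega(C)$ be the infimum of $\tr(CW)$ over admissible $W$. We claim that
\begin{equation}\label{eq:gauss}
\kappa_m^2\,\omega(C)\le\E\max_aY_a^2\qquad\text{for }Y\sim N(0,C).
\end{equation}
Since $\omega(C)\le\omega(C+\delta I)$ for $\delta>0$ and the right side is continuous in $C$, we may assume $C\succ0$.

Minimize $\tr(CB^{-1})$ over positive definite $B$ with unit diagonal. This set is bounded and the objective tends to infinity near singular matrices, so a minimizer $B$ exists. Differentiating in the off-diagonal entries shows that $D=B^{-1}CB^{-1}$ is diagonal. The matrix $B^{-1}$ is admissible, because $y_a^2\le B_{aa}\,y^\top B^{-1}y$ by the Cauchy--Schwarz inequality. Hence $\omega(C)\le\tr(CB^{-1})=\tr(BD)=\tr D$.

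Now take $Y=BD^{1/2}Z$, and let $a^*$ maximize $|Z_a|$. Changing the sign of a coordinate of $Z$ does not change $a^*$, so cross terms vanish and
\[
\E\big[Y_a^2\,\I_{a^*=a}\big]=\sum_bB_{ab}^2D_{bb}\,\E\big[Z_b^2\,\I_{a^*=a}\big]\geq D_{aa}\,\E\big[Z_a^2\,\I_{a^*=a}\big]=\kappa_m^2D_{aa}.
\]
Summing over $a$ proves \eqref{eq:gauss}.

The set $\{X\succeq0:\tr(\Sigma_\pi X)=1\}$ is compact and convex. Applying the minimax theorem over this set gives
\[
\hat\Lambda^2=\inf_{(W_x)}\max_X\sum_x\mu(x)\tr(\Phi_xX\Phi_x^\top W_x)=\max_X\sum_x\mu(x)\,\omega(\Phi_xX\Phi_x^\top).
\]
Let $X$ attain the maximum and draw $\theta\sim N(0,X)$. By \eqref{eq:gauss},
\[
\kappa_m^2\hat\Lambda^2\le\E\sum_x\mu(x)\max_aQ_\theta(x,a)^2\le\Lambda^2\,\E[\theta^\top\Sigma_\pi\theta]=\Lambda^2.
\]

It remains to discuss computation. A matrix $W$ is admissible exactly when $W\succ0$ and the diagonal entries of $W^{-1}$ are at most 1. For $0<\delta\le1/3$, the matrix $((1-\delta)W^{-1}+\delta I)^{-1}$ is then admissible as well, and is dominated by both $W/(1-\delta)$ and $I/\delta$. Imposing $W_x\preceq I/\delta$ therefore changes the value of the program by a factor of at most $1/(1-\delta)$. The restricted set of matrices $(W_x)$ is bounded and contains a unit ball around $W_x=2I$, and $\hat\Lambda\geq1$. So, for any fixed $\delta'>0$, the ellipsoid method \citep{gls} finds in polynomial time a number $t\in[\hat\Lambda^2,(1+\delta')\hat\Lambda^2]$.

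The test accepts if $\gamma^2t<1$. Acceptance implies $\gamma\Lambda<1$, and hence convergence by Lemma~\ref{lem:conv}. If $\gamma\Lambda\le c$, then $\gamma^2t\le(1+\delta')c^2/\kappa_m^2$, which is below 1 for small $\delta'$.
\end{proof}

The choice $W_x=I$ replaces the maximum over actions by a sum and gives any reach below $1/\sqrt m$. For large $m$, the semidefinite program gains only a factor of about $\sqrt{2\ln m}$ over this crude bound. We show next that nothing more can be gained.

\subsection{The Lower Bound}

Let $V$ and $\cL$ be finite sets, whose elements we call vertices and labels. A vector $b\in\R^{V\times\cL}$ consists of blocks $b_v=b(v,\cdot)$. A \emph{labeling} $\sigma:V\to\cL$ has indicator vector $b^\sigma(v,\ell)=\I_{\ell=\sigma(v)}$. The following lemma, proved in Appendix~\ref{app:sub}, is our source of hardness.

\begin{lemma}\label{lem:sub}
For every $\zeta>0$, there are a finite set $\cL$ and a polynomial-time map from Boolean formulas to subspaces $\cH\subset\R^{V\times\cL}$, given by rational linear equations, with the following properties.
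\begin{enumerate}
\item[(i)] If the formula is unsatisfiable, then $\sum_v\norm{b_v}_\infty^2\le\zeta\norm{b}^2$ for all $b\in\cH$.
\item[(ii)] If it is satisfiable, then $\cH$ contains some $b^\sigma$, and the only vectors in $\cH$ that vanish outside the support of $b^\sigma$ are its multiples.
\end{enumerate}
\end{lemma}

We will attach to each label an independent copy of an unstable problem with one feature, and add up the copies with weights $b_v$. If one weight dominates, the greedy policy follows that copy and the instability survives. If no weight dominates, the action values are nearly Gaussian and their maximum is small. This gives our main result.

\begin{theorem}\label{thm:hard}
Fix $m\geq2$, $R\in(1,\sqrt m\,]$ and $\eps>0$, and let $R'=\sqrt{(m-R^2)/(m-1)}$. There is a polynomial-time map from Boolean formulas to instances with $m$ actions and the uniform learning policy, with the discount left unspecified, such that:
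\begin{enumerate}
\item[(i)] if the formula is unsatisfiable, then $\Lambda\le R'+\kappa_m(R-R')+\eps$;
\item[(ii)] if it is satisfiable, then $Q$-learning diverges for every discount $\gamma\geq1/R+\eps$.
\end{enumerate}
In both cases $|r|\le1$ and $Q^*=0$.
\end{theorem}

\begin{proof}
Write $\Lambda_0=R'+\kappa_m(R-R')+\eps$ and $\gamma_0=1/R+\eps$, and identify $\A$ with the cyclic group $\Z_m$.

\medskip\noindent\emph{Choice of constants.} For $\rho:\Z_m\to\R$ on the sphere $\sum_a\rho(a)^2=m$, define the continuous function
\[
G(\rho)=\E\max_a\Big(\frac1{\sqrt m}\sum_{s\in\Z_m}\rho(a+s)Z_s\Big)^2\geq1.
\]
The point $\rho_0=(R,R',\dots,R')$ lies on this sphere. At $\rho_0$, the expression in parentheses equals $R'\bar Z+(R-R')Z_{-a}/\sqrt m$, where $\bar Z=\sum_sZ_s/\sqrt m$ is standard Gaussian. Minkowski's inequality gives $\sqrt{G(\rho_0)}\le R'+\kappa_m(R-R')$.

The sphere contains $(1,\dots,1)$, so its rational points are dense, by stereographic projection. Choose a rational $\rho$ on it with distinct positive entries, so close to $\rho_0$ that $G(\rho)<\Lambda_0^2$ and $\gamma_0\max\rho>1$. Then choose positive integers $K$ and $k$ such that
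\begin{equation}\label{eq:k}
\gamma_0(k-1)\rho^*>k+1,\qquad\text{where }\rho^*=\frac{K^2\max\rho+\min\rho}{K^2+1},
\end{equation}
and choose $\eta>0$ with $G(\rho)+2\eta\le\Lambda_0^2$.

Let $\xi$ equal $K$ with probability $1/(K^2+1)$ and $-1/K$ otherwise. Let $\nu_j$ be the law of the product of $\xi$ and $j-1$ independent, uniformly chosen entries of $\rho$. For $z\sim\nu_j$,
\begin{equation}\label{eq:mom}
z\neq0,\qquad\E z=0,\qquad\E z^2=1,\qquad\E[z^2\,\I_{z>0}]=\frac{K^2}{K^2+1}.
\end{equation}
For a real vector $w$ of any finite length, let
\[
\Gamma_j(w)=\E\max_a\Big(\sum_\ell w_\ell z_\ell\,\rho(a+s_\ell)\Big)^2,
\]
where the $z_\ell\sim\nu_j$ and the uniform $s_\ell\in\Z_m$ are all independent. The random vectors $(z_\ell\rho(a+s_\ell))_a$ are bounded and centered, and have the covariance of the Gaussian vector defining $G(\rho)$. Along any sequence of unit vectors $w$ with $\norm{w}_\infty\to0$, the weighted sums converge in law to that Gaussian vector by the Lindeberg--Feller theorem. Their fourth moments are bounded, so $\Gamma_j(w)\to G(\rho)$.

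Consequently, there is $\delta>0$ such that $\Gamma_j(w)\le(G(\rho)+\eta)\norm{w}^2$ whenever $j\le k$ and $\norm{w}_\infty\le\delta\norm{w}$. Since also $\Gamma_j(w)\le m\norm{w}^2$, every $w$ satisfies
\begin{equation}\label{eq:clt}
\Gamma_j(w)\le(G(\rho)+\eta)\norm{w}^2+m\delta^{-2}\norm{w}_\infty^2,\qquad j\le k.
\end{equation}
Apply Lemma~\ref{lem:sub} with $\zeta=\eta\delta^2/m$. Let $\Pi$ be the orthogonal projection onto $\cH$, a rational matrix computable in polynomial time.

\medskip\noindent\emph{The instance.} The parameter space is $\R^{V\times\cL}$, with coordinate vectors $e_{v,\ell}$. There are three kinds of states.
\begin{itemize}
\item Two \emph{reset states} $o_+$ and $o_-$ have zero features. To \emph{reset} means to move to one of them uniformly at random.
\item For each $(v,\ell)$ there is a \emph{probe state}, where every action has feature $e_{v,\ell}$ and causes a reset.
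\item An \emph{episode state} is a tuple $x=(v,j,z,s)$, where $v\in V$, $1\le j\le k$, $s\in\Z_m^{\cL}$, and $z\in\R^{\cL}$ has entries in the support of $\nu_j$. For an action $a$, set
\[
z'_\ell=z_\ell\,\rho(a+s_\ell),\qquad\psi(x,a)=\sum_\ell z'_\ell\,e_{v,\ell},\qquad\phi(x,a)=\Pi\psi(x,a).
\]
If $j<k$, the next state is $(v,j+1,z',s')$ with a fresh uniform $s'$. If $j=k$, the chain resets.
\end{itemize}
In a reset state, under any action, an element of $\{o_+,o_-\}\cup(V\times\cL)\cup V$ is drawn uniformly. The first two kinds of elements lead to the corresponding reset or probe state. A vertex $v$ leads to $(v,1,z,s)$, with independent $z_\ell\sim\nu_1$ and uniform $s$. The reward is $\pm1$ on entering $o_\pm$ and zero otherwise. Every expected reward vanishes, so $Q^*=0$ and the rewards do not contribute to $h$.

The number of states per vertex does not depend on the formula, so the construction takes polynomial time. The chain is irreducible and aperiodic. Each probe state has the same invariant mass $\mu_0$, and so does each set of episode states with given $(v,j)$. Under the uniform policy, the variables $a+s_\ell$ are independent and uniform. Hence, given $(v,j)$, the $z_\ell$ are independent with law $\nu_j$ and independent of $s$, and the $z'_\ell$ are independent with law $\nu_{j+1}$. By \eqref{eq:mom},
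\begin{equation}\label{eq:sigma}
\Sigma_\pi=\mu_0(k\Pi+I)\succ0.
\end{equation}

\medskip\noindent\emph{Unsatisfiable formulas.} Given $\theta$, let $b=\Pi\theta\in\cH$. By \eqref{eq:clt}, Lemma~\ref{lem:sub}(i) and \eqref{eq:sigma},
\begin{align*}
\sum_x\mu(x)\max_aQ_\theta(x,a)^2
&=\mu_0\Big(\sum_{j=1}^k\sum_v\Gamma_j(b_v)+\norm{\theta}^2\Big)\\
&\le\mu_0\Big(k\big(G(\rho)+2\eta\big)\norm{b}^2+\norm{\theta}^2\Big)\le\Lambda_0^2\,\theta^\top\Sigma_\pi\theta.
\end{align*}
This proves (i).

\medskip\noindent\emph{Satisfiable formulas.} Let $b^\sigma$ be as in Lemma~\ref{lem:sub}(ii), and let $\gamma\geq\gamma_0$. For $\theta=b^\sigma$, the action values at an episode state are $z_{\sigma(v)}\rho(a+s_{\sigma(v)})$. They have a unique maximizer, which depends only on $z_{\sigma(v)}$ and $s_{\sigma(v)}$. The same actions remain greedy on an open cone around $b^\sigma$. At all other states the features do not depend on the action. Thus $h$ is linear on this cone.

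To compute it, condition on $(v,j)$ with $j<k$, and let $a^*$ be the greedy action at the next state $y=(v,j+1,z',s')$. The matrix $\E[\psi(x,a)\psi^\top(y,a^*)]$ is supported on block $v$, where its entries are
\[
\E\big[z'_\ell\,z'_{\ell'}\,\rho(a^*+s'_{\ell'})\big].
\]
If $\ell\neq\ell'$, one of the two labels differs from $\sigma(v)$. Its factor $z'$ is centered and independent of the remaining factors, so the entry is zero. If $\ell=\ell'\neq\sigma(v)$, the entry is $\bar\rho=\frac1m\sum_a\rho(a)\le1$. If $\ell=\ell'=\sigma(v)$, the greedy action selects $\max\rho$ when $z'_\ell>0$ and $\min\rho$ when $z'_\ell<0$, so the entry is $\rho^*$ by \eqref{eq:mom}. Therefore, on the cone,
\[
h(\theta)=S\theta,\qquad S=\mu_0(\Pi D\Pi-I),
\]
where $D$ is diagonal. By \eqref{eq:k}, its entries are $\lambda_+=\gamma(k-1)\rho^*-k>1$ on the support of $b^\sigma$, and they are $\gamma(k-1)\bar\rho-k<0$ elsewhere.

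For a unit vector $\theta$ we have $\theta^\top\Pi D\Pi\theta\le\lambda_+$, with equality exactly when $\theta$ lies in $\cH$ and vanishes outside the support of $b^\sigma$. By Lemma~\ref{lem:sub}(ii), the largest eigenvalue of the symmetric matrix $S$ is simple and positive, with eigenvector $b^\sigma$.

By Lemma~\ref{lem:escape} in the appendix, divergence follows once we exhibit a path of possible transitions along which $\theta_t\to b^\sigma$. From any initial state, go to a reset state and wait until all remaining step-sizes are at most 1. The step-sizes have infinite sum over the even times or over the odd times. From then on, visit a probe state at each time of that parity and a reset state in between. Only the probe visits change the parameter.

Let $d=\theta_t-b^\sigma$. Visit the probe $i$ that maximizes $|d_i|$, and take the reward $r=-1$ if $d_i\geq0$ and $r=1$ otherwise. Then $d_i$ is replaced by $(1-\alpha_t)d_i+\alpha_t(r-b^\sigma_i)$, where $d_i(r-b^\sigma_i)\le0$ and $|r-b^\sigma_i|\le2$. With $M=|V||\cL|$, this gives
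\[
\norm{\theta_{t+1}-b^\sigma}^2\le(1-\alpha_t/M)\norm{\theta_t-b^\sigma}^2+4\alpha_t^2
\]
at each probe visit. Hence $\theta_t\to b^\sigma$ along this path, which proves (ii).
\end{proof}

Different choices of $R$ yield the following consequences.

\begin{corollary}\label{cor:main}
Let $m\geq2$.
\begin{enumerate}
\item[(a)] If $c>\kappa_m$, no polynomial-time convergence test has reach $c$ unless $\mathrm{P}=\mathrm{NP}$. No nondeterministic polynomial-time test has reach $c$ unless $\mathrm{NP}=\mathrm{coNP}$.
\item[(b)] If $m\le6$, some polynomial-time convergence test accepts every instance satisfying \eqref{eq:mmr}. If $m\geq7$, none does unless $\mathrm{P}=\mathrm{NP}$.
\item[(c)] For every fixed rational $\gamma\in(1/\sqrt m,1)$ and the uniform learning policy, it is NP-hard to distinguish divergence from $\gamma\Lambda<1$. Deciding whether $\gamma\Lambda<1$ is coNP-complete.
\item[(d)] For every $\eps\in(0,1/2)$ and all sufficiently large $m$, it is NP-hard to distinguish problems on which $Q$-learning diverges for all $\gamma\geq\eps$ from problems with $\Lambda\le1+\eps$, on which it converges for all $\gamma\le1-\eps$.
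\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $R=\sqrt m$, so that $R'=0$, and fix a rational $\gamma\in[1/\sqrt m+\eps,\,1/\sqrt m+2\eps]$. For small $\eps$ we have $\gamma<1$ and $\gamma(\kappa_m\sqrt m+\eps)\le c$. A test with reach $c$ then accepts the instance of Theorem~\ref{thm:hard} exactly when the formula is unsatisfiable.

By Lemma~\ref{lem:six}, $\kappa_m>1/\sqrt2$ for $m\le6$ and $\kappa_m<1/\sqrt2$ for $m\geq7$. So (b) follows from Theorem~\ref{thm:sdp} and (a).

For (c), note that $R'+\kappa_m(R-R')<R$ at $R=1/\gamma$, because $R'<1<R$. By continuity, a slightly larger $R$ and a small $\eps$ give both $\gamma\geq1/R+\eps$ and $\gamma(R'+\kappa_m(R-R')+\eps)<1$. Membership in coNP holds because a failure of $\gamma\Lambda<1$ is witnessed by actions $(a_x)$ for which $\Sigma_\pi-\gamma^2\sum_x\mu(x)\phi(x,a_x)\phi^\top(x,a_x)$ is not positive definite.

For (d), apply Theorem~\ref{thm:hard} with $R=2/\eps$ and tolerance $\eps/2$, and take $m\geq R^2$ so large that $\kappa_mR\le\eps/2$.
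\end{proof}

Two remarks help to interpret these statements. First, the range of discounts in (c) cannot be extended below $1/\sqrt m$, since there the uniform policy always satisfies $\gamma\Lambda<1$. Verification is hard as soon as the discount exceeds the value at which it is trivial.

Second, the nondeterministic statement in (a) concerns certificates, however they are found. Unless $\mathrm{NP}=\mathrm{coNP}$, no family of Lyapunov functions or other convergence proofs that have polynomial size and can be checked in polynomial time covers all instances with $\gamma\Lambda\le c$, for any $c>\kappa_m$.

\section{Discussion}\label{sec:disc}

We comment first on the assumptions behind the two theorems.

Our tests receive the complete model, which only strengthens the lower bound. The hard instances are also benign in the usual respects. The function $Q^*$ is exactly representable. For fixed $m$, $R$ and $\eps$, the chain resets within a bounded number of steps, and by \eqref{eq:sigma} the condition number of $\Sigma_\pi$ is at most $k+1$. Since divergence has positive probability from every initial condition, the lower bound applies even to tests that only promise bounded iterates w.p.1 for $\theta_0=0$ and $\alpha_t=1/(t+1)$.

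One could instead read \eqref{eq:mmr} with a fixed rule for breaking ties. That condition is still implied by $\gamma\Lambda<1/\sqrt2$, and applying it at $\theta$ and $-\theta$ shows that it implies $\gamma\Lambda<1$. All our negative results therefore hold under either reading. The only statement that depends on our convention is the positive half of Corollary~\ref{cor:main}(b).

\subsection{Related Work}

The closest work in reinforcement learning is that of \citet{mmr} and \citet{chen}. The latter prove finite-sample bounds under $\gamma\Lambda<1$, and similar assumptions are used for neural networks by \citet{xu}. \citet{leehe} and \citet{leelim} obtain other criteria by viewing $Q$-learning as a switching system. Theorem~\ref{thm:hard} limits every efficiently checkable version of such criteria. We know of no earlier approximation guarantee or hardness result for $\Lambda$.

Examples of divergence go back to \citet{baird} and \citet{tvr}, and the one-feature problem inside our construction uses the same mechanism of features that grow along transitions. \citet{mehta} give recent examples with a fixed learning policy. When the policy is suitably adapted to the parameter, the iterates remain bounded \citep{meyn,liu}. That setting lies outside our results. Stability of general piecewise linear systems is known to be NP-hard to decide \citep{bt}, but this gives neither an MDP nor a gap relative to \eqref{eq:mmr}.

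Our techniques come from optimization and complexity theory. For two actions, the identity $2\max(p,q)=p+q+|p-q|$ makes the computation of $\Lambda$ a matrix cube problem of rank two, the subject of \citet{bn}. The scheme of encoding a smooth label cover problem \citep{khot} as a subspace, and then separating coordinate vectors from diffuse ones by the central limit theorem, is due to \citet{grsw} and \citet{brs}.

Two further ingredients are needed here. The quotient defining $\Lambda$ does not penalize vectors concentrated on very few vertices, so Lemma~\ref{lem:sub} must control those as well. We achieve this with dummy questions, a device used by \citet{fk} and \citet{moshkovitz}, and obtain an $L^2$ form of soundness in the spirit of \citet{ds}. In addition, a large value of $\Lambda$ does not itself cause divergence. The episodes in Theorem~\ref{thm:hard} turn an unknown satisfying labeling into a dominant unstable direction, with an arbitrarily small loss in the discount.

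\subsection{Concluding Remarks}

Assuming $\mathrm{P}\neq\mathrm{NP}$, the supremum of the reach of polynomial-time convergence tests is exactly $\kappa_m$. We do not decide whether this supremum is attained. The lower bound is a worst-case statement: the constants in the reduction are very large, and the probability of divergence from a prescribed initial parameter may be very small. It leaves room for better tests on structured features, and for guarantees that hold with high probability from a chosen initialization.

\appendix

\section{Auxiliary Results}

We prove here the subspace lemma, the facts relating the algorithm to its ODE, and the numerical bounds on $\kappa_m$.

\subsection{The Hard Subspaces}\label{app:sub}

We use the standard hardness of label cover, which follows from the PCP theorem \citep{almss} and parallel repetition \citep{raz}. For the regular form, see \citet{feige}.

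\begin{theorem}[Label cover]\label{thm:lc}
For every $\zeta_0>0$, there are finite sets $\cS,\cS'$ and a polynomial-time map from Boolean formulas to biregular bipartite graphs $(\cU,\cU',E)$ with maps $p_e:\cS\to\cS'$, $e\in E$, such that the following holds. Say that $\sigma:\cU\to\cS$ and $\tau:\cU'\to\cS'$ satisfy the edge $e=(u,w)$ if $p_e(\sigma(u))=\tau(w)$. If the formula is satisfiable, some pair $(\sigma,\tau)$ satisfies all edges. Otherwise, every pair satisfies at most a fraction $\zeta_0$ of them.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
A \emph{game} has a set of vertices, a set of labels, and a list of constraints $(u,v,p,p')$, where $u,v$ are vertices and $p,p'$ map labels into a common set. We require $u$ and $v$ each to be uniform when a constraint is drawn uniformly. Two labelings $\sigma,\sigma'$ satisfy the constraint if $p(\sigma(u))=p'(\sigma'(v))$, and we write $\I_{\sigma,\sigma'}$ for the indicator of this event. For a function $f$ on vertices, let $\norm{f}_*=(\E f^2)^{1/2}$ under the uniform distribution.

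Fix an integer $J\geq16/\zeta$, let $T=10J$, and apply Theorem~\ref{thm:lc} with $\zeta_0=T^{-3}$. We may assume $|\cS|\geq2$. We build three games in turn, each of polynomial size.

\medskip\noindent\emph{The first game.} The vertices are $\cU$ and the labels are $\cS$. Choose $w\in\cU'$ uniformly, and then two independent uniform edges $e=(u,w)$ and $e'=(v,w)$. The constraint is $(u,v,p_e,p_{e'})$. For an unsatisfiable formula, $\E\,\I_{\sigma,\sigma'}\le T^{-3}$ for all $\sigma,\sigma'$, because $p_{e'}(\sigma'(v))$ is a random label for $w$ chosen independently of $e$.

\medskip\noindent\emph{The second game.} The vertices are $\cU^T$ and the labels are $\cS^T$. Choose a coordinate $j$ uniformly and place a random constraint of the first game in it. All other coordinates of $u$ and $v$ are independent and uniform, and the two maps read only coordinate $j$ of the label. Conditioning on $j$ and the other coordinates shows that the bound $\E\,\I_{\sigma,\sigma'}\le T^{-3}$ persists for unsatisfiable formulas.

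For a function $f$ on $\cU^T$, let $f_j=\E[f\mid u_j]-\E f$. These are projections of $f$ onto orthogonal subspaces, so $\sum_j\norm{f_j}_*^2\le\norm{f}_*^2$. Hence, for any formula,
\begin{equation}\label{eq:exp}
\E[f(u)g(v)]\le\E f\,\E g+\frac1T\sum_j\norm{f_j}_*\norm{g_j}_*\le\E f\,\E g+\frac1T\norm{f}_*\norm{g}_*.
\end{equation}
For an unsatisfiable formula, we deduce that all labelings and all $f,g\geq0$ satisfy
\begin{equation}\label{eq:l2}
\E\big[f(u)g(v)\,\I_{\sigma,\sigma'}\big]\le\frac5T\norm{f}_*\norm{g}_*.
\end{equation}
Indeed, normalize both norms to 1, and let $\tilde f=f\,\I_{f>T}$ and $\tilde g=g\,\I_{g>T}$. Then
\[
f(u)g(v)\,\I_{\sigma,\sigma'}\le T^2\,\I_{\sigma,\sigma'}+\tilde f(u)g(v)+f(u)\tilde g(v).
\]
The first term has mean at most $1/T$. Since $\E\tilde f,\E\tilde g\le1/T$, each of the other two has mean at most $2/T$ by \eqref{eq:exp}.

\medskip\noindent\emph{The third game.} Let $q=|\cS|^T$, and fix $N$ with $3qN^{-1/6}\le J^{-1/2}$. The vertices are $V=(\cU^T)^N$ and the labels are $\cL=(\cS^T)^N$. Choose a coordinate $i$ uniformly and place a random constraint $(u_i,v_i,p,p')$ of the second game in it. The other coordinates are uniform and \emph{equal} in $u$ and $v$. The maps $P$ and $P'$ apply $p$ and $p'$ to coordinate $i$ of the label and retain all other coordinates. Inequality \eqref{eq:l2} holds for this game too. To see this, condition on $i$ and the shared coordinates, apply \eqref{eq:l2} to coordinate $i$ of the labelings, and use the Cauchy--Schwarz inequality.

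Let $\cH$ consist of all $b\in\R^{V\times\cL}$ such that
\begin{equation}\label{eq:fold}
\sum_{\ell:P(\ell)=c}b(u,\ell)=\sum_{\ell:P'(\ell)=c}b(v,\ell)
\end{equation}
for every constraint $(u,v,P,P')$ of the third game and every value $c$.

\medskip\noindent\emph{Proof of (ii).} Applying a satisfying labeling coordinatewise gives $\sigma:V\to\cL$ such that $(\sigma,\sigma)$ satisfies every constraint. Thus $b^\sigma\in\cH$. Suppose that $b(v,\ell)=f(v)b^\sigma(v,\ell)$ belongs to $\cH$. Then \eqref{eq:fold} gives $f(u)=f(v)$ for every constraint. In the second game, a centered function with this property must vanish by \eqref{eq:exp}. So $f$ is constant in each of its $N$ coordinates, and hence constant.

\medskip\noindent\emph{Proof of (i).} Fix $b\in\cH$, and let $f(u)=\norm{b_u}_\infty$ and $g(u)=\norm{b_u}$. Let $d_i(u)$ be the largest value of $\min(|b(u,\ell)|,|b(u,\ell')|)$ over distinct labels $\ell,\ell'$ that differ only in coordinate $i$. At most $N^{1/3}$ labels have $b(u,\ell)^2>N^{-1/3}g(u)^2$, and each pair of them accounts for at most one coordinate $i$. Therefore
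\begin{equation}\label{eq:coll}
\frac1N\sum_id_i(u)^2\le2N^{-1/3}g(u)^2.
\end{equation}

Consider a constraint placed in coordinate $i$. Each sum in \eqref{eq:fold} has at most $q$ terms, whose labels differ only in that coordinate. All terms on the left except a largest one have absolute value at most $d_i(u)$, and likewise on the right with $d_i(v)$. List the labels as $\sigma_1(u),\sigma_2(u),\dots$ in decreasing order of $|b(u,\cdot)|$, and take $c=P(\sigma_1(u))$. With an empty maximum read as zero, \eqref{eq:fold} gives
\[
f(u)\le\max_{\ell:P'(\ell)=c}|b(v,\ell)|+q\big(d_i(u)+d_i(v)\big).
\]
Every label after the first $J$ at $v$ has $|b(v,\ell)|\le g(v)/\sqrt J$. It follows that
\[
f(u)\le f(v)\sum_{j=1}^J\I_{\sigma_1,\sigma_j}+\frac{g(v)}{\sqrt J}+q\big(d_i(u)+d_i(v)\big).
\]
Multiply by $f(u)$ and average over the constraint, noting that $u$ and $v$ are each uniform given $i$. By \eqref{eq:l2}, \eqref{eq:coll} and the Cauchy--Schwarz inequality,
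\[
\norm{f}_*^2\le\frac{5J}T\norm{f}_*^2+\big(J^{-1/2}+3qN^{-1/6}\big)\norm{f}_*\norm{g}_*\le\frac12\norm{f}_*^2+\frac2{\sqrt J}\norm{f}_*\norm{g}_*.
\]
Thus $\norm{f}_*^2\le(16/J)\norm{g}_*^2\le\zeta\norm{g}_*^2$, which is (i).
\end{proof}

\subsection{From the ODE to the Algorithm}

The arguments in this subsection are standard. We include them so that no further assumption on the step-sizes is needed. Fix an instance, and let $\mathcal F_s$ be the history up to and including $x_s$.

\begin{lemma}\label{lem:block}
For every $\delta>0$, there are $\tau_\delta\in(0,\delta]$ and $C_\delta<\infty$ with the following property. If $\tau=\sum_{s\le i<t}\alpha_i$ lies in $[\tau_\delta/2,\tau_\delta]$, then $\norm{\theta_i-\theta_s}\le\delta(1+\norm{\theta_s})$ for $s\le i\le t$, and
\begin{equation}\label{eq:good}
\norm{\theta_t-\theta_s-\tau h(\theta_s)}\le\delta\tau(1+\norm{\theta_s})
\end{equation}
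fails with conditional probability at most $C_\delta\sum_{s\le i<t}\alpha_i^2$, given $\mathcal F_s$.
\end{lemma}

\begin{proof}
Write \eqref{eq:ql} as $\theta_{i+1}=\theta_i+\alpha_iF_i(\theta_i)$. For some constant $C$, each $F_i$ is $C$-Lipschitz and $\norm{F_i(\theta)}\le C(1+\norm{\theta})$. Gronwall's inequality gives $\norm{\theta_i-\theta_s}\le(e^{C\tau}-1)(1+\norm{\theta_s})$. For small $\tau_\delta$ this proves the first claim. It also shows that replacing each $F_i(\theta_i)$ by $F_i(\theta_s)$ costs at most half the right side of \eqref{eq:good}.

Let $\Delta_i=F_i(\theta_s)-h(\theta_s)$. The chain mixes geometrically, so there are $C'$ and $\varrho<1$ with
\[
\big|\E[\Delta_i^\top\Delta_j\mid\mathcal F_s]\big|\le C'\varrho^{|i-j|}(1+\norm{\theta_s})^2,\qquad i,j\geq s.
\]
The conditional second moment of $\sum_{s\le i<t}\alpha_i\Delta_i$ is therefore at most a constant times $(1+\norm{\theta_s})^2\sum_{s\le i<t}\alpha_i^2$. Markov's inequality completes the proof.
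\end{proof}

Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, the times after any sufficiently late $s$ split into consecutive blocks to which Lemma~\ref{lem:block} applies. Call a block \emph{good} if \eqref{eq:good} holds. The next lemma is the almost sure counterpart of the result of \citet{chen}.

\begin{lemma}\label{lem:conv}
If $\gamma\Lambda<1$, then $Q$-learning converges.
\end{lemma}

\begin{proof}
For $d=\theta-\theta'$, stationarity and the Cauchy--Schwarz inequality give
\[
d^\top\big(h(\theta)-h(\theta')\big)\le\gamma\,\E_\pi\Big[|Q_d(x,a)|\max_b|Q_d(y,b)|\Big]-d^\top\Sigma_\pi d\le-(1-\gamma\Lambda)\,d^\top\Sigma_\pi d.
\]
As $h$ is Lipschitz, there is $c>0$ such that $\theta\mapsto\theta+\tau h(\theta)$ is a contraction with factor $1-c\tau$ for all small $\tau>0$. In particular, $h$ has a unique zero $\theta^*$.

Fix a small $\delta<c$. By the Borel--Cantelli lemma, all but finitely many blocks are good w.p.1. Across a good block, the error $e=\norm{\theta-\theta^*}$ becomes at most $(1-(c-\delta)\tau)e+\delta\tau(1+\norm{\theta^*})$. Together with the bound inside blocks, this gives $\limsup_t\norm{\theta_t-\theta^*}=O(\delta)$ w.p.1. Now let $\delta\to0$ along a sequence.
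\end{proof}

\begin{lemma}\label{lem:escape}
Suppose that $h(\theta)=S\theta$ on an open cone containing $b\neq0$, where $S$ is symmetric and $b$ spans the eigenspace of its largest eigenvalue $\lambda_1>0$. Fix the initial conditions and step-sizes. If $\theta_t\to b$ along some infinite path whose finite prefixes all have positive probability, then $\PP[\norm{\theta_t}\to\infty]>0$.
\end{lemma}

\begin{proof}
Write $\theta=y\,b/\norm{b}+\theta_\perp$ with $\theta_\perp$ orthogonal to $b$, and set $\Psi(\theta)=\beta y-\norm{\theta_\perp}$. Choose $\beta\in(0,1]$ so that $\{\Psi>0\}$ lies in the given cone. The function $\Psi$ is 2-Lipschitz, and $\Psi(\theta)\le\norm{\theta}$. Let $\lambda_2\in[0,\lambda_1)$ be an upper bound for the other eigenvalues of $S$. If $\Psi(\theta)>0$ and $\tau\norm{S}\le1$, then
\[
\Psi(\theta+\tau h(\theta))-\Psi(\theta)\geq\tau\big(\beta\lambda_1y-\lambda_2\norm{\theta_\perp}\big)\geq c\tau\norm{\theta},\qquad c=\frac{\beta(\lambda_1-\lambda_2)}{2}.
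\]

Let $w=\Psi(b)/2$, and choose $\delta\le1/\norm{S}$ with $\delta(1+1/w)\le\min(c/4,1/2)$. Suppose that a good block starts at $\theta$ with $\Psi(\theta)\geq w$. Then $1+\norm{\theta}\le(1+1/w)\norm{\theta}$, so $\Psi$ increases across the block by at least $c\tau\norm{\theta}/2\geq c\tau\Psi(\theta)/2$. Inside the block, the norm of the parameter stays at least $\norm{\theta}/2$. Hence, if $\Psi(\theta_s)\geq w$ and all blocks after $s$ are good, then $\norm{\theta_t}\to\infty$.

Take $s$ so large that $\Psi(\theta_s)\geq w$ along the given path and $C_\delta\sum_{i\geq s}\alpha_i^2<1$. The prefix up to time $s$ has positive probability. Given this prefix, all later blocks are good with positive probability, by Lemma~\ref{lem:block} and a union bound.
\end{proof}

\subsection{Six and Seven Actions}

In this subsection, $\pi$ denotes the circle constant.

\begin{lemma}\label{lem:six}
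The sequence $\kappa_m$ is nonincreasing, and $\kappa_7^2<1/2<\kappa_6^2$.
\end{lemma}

\begin{proof}
Let $g_m=\E\max_{a\le m}Z_a^2$. The maximum survives the deletion of any one coordinate other than the maximizer, so $(m-1)g_m\le m\,g_{m-1}$. This proves monotonicity. It remains to show that $g_6>3$ and $g_7<7/2$.

Let $F$ and $f$ be the distribution function and density of $|Z_1|$. Using $f'(t)=-tf(t)$ and integrating by parts,
\[
g_m=m\int_0^\infty t^2f(t)F(t)^{m-1}dt=1+\frac{m(m-1)}\pi I_{m-2},\qquad I_n=\int_0^\infty e^{-s}F(\sqrt s)^n\,ds.
\]
Polar coordinates give $F(\sqrt s)^2=1-\E e^{-sU}$, where $U=1/(2\cos^2\vartheta)$ and $\vartheta$ is uniform on $[0,\pi/4]$. Substituting $x=\tan\vartheta$, we obtain $\E U=2/\pi$ and
\[
\E\frac1{1+U}=\frac4\pi\int_0^1\Big(\frac1{1+x^2}-\frac1{3+x^2}\Big)dx=1-\frac2{3\sqrt3}.
\]
With $U'$ an independent copy of $U$, Jensen's inequality yields
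\[
I_4=1-2\,\E\frac1{1+U}+\E\frac1{1+U+U'}\geq\frac4{3\sqrt3}-1+\frac\pi{\pi+4}>0.2096>\frac\pi{15}.
\]
Hence $g_6=1+30I_4/\pi>3$.

Jensen's inequality also gives $F(\sqrt s)^2\le1-e^{-2s/\pi}$, and so $I_{2n}\le n!/\prod_{j=1}^n(j+\pi/2)$. Therefore $2I_5\le I_4+I_6<0.218+0.144=0.362$, and $g_7=1+42I_5/\pi<3.43$.
\end{proof}

\end{document}
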